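# Universal Randomized Tracking of a Slowly Drifting Minimum under Unknown but Bounded External Noise and Its Application to Processes with a Hidden State

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimum point of a slowly changing function is tracked from bounded noisy values. The drift and the external noise may react to all past measurements. We construct a randomized algorithm that competes with every model of the process at once. Let $\delta$ be a known bound on the change of the gradient per step. Let $L^*$ be the least long-run root-mean-square error that a member of a fixed countable library of algorithms guarantees for the true model. Without knowing the model, our algorithm has long-run error at most $(1+O(\delta^{1/10}))L^*+O(\delta^{2/5})$ for strongly convex functions with Lipschitz Hessians. Under one-point strong convexity and Lipschitz gradients with condition number $\kappa$, the bound is $\kappa L^*+O(\delta^{1/3})$. The orders of both additive terms are optimal. For models that restrict only the trajectories of the functions and of the external noise, $L^*$ is the minimax error over all algorithms. If such a model lets the minimum move freely along a curve, the first bound is minimax as $\delta\to0$, constant included. The transient may be very long. For unknown families of functions that a given test signal identifies, an explicit algorithm reaches error $O(\delta^{1/3})$ after a polynomial transient.

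*Keywords* — randomized stochastic approximation, tracking, unknown but bounded external noise, universal algorithm, minimax error.

## 1. INTRODUCTION

The optimal regime of a controlled process often moves slowly and can be assessed only by trying it. In technical systems the law of this motion may be known. In economic and social systems an algorithm usually has to be chosen before anyone knows which description of the process is right.

Stochastic approximation goes back to Robbins and Monro [1951] and, for optimization, to Kiefer and Wolfowitz [1952]. Its randomized versions (RSA) are due to Granichin [1989], Polyak and Tsybakov [1990] and Spall [1992]. They tolerate almost arbitrary external noise, because the noise cannot anticipate a fresh random perturbation. Granichin et al. [2009] and Granichin and Amelina [2015] applied them to drifting minima. Granichin, Granichina and Trapitsin [2015] bounded the asymptotic error of a constant-gain procedure. They proposed it for educational processes, where an accurate model can hardly be expected.

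The best possible accuracy, however, depends on the model. With gain $\alpha$, perturbation size $\beta$ and drift $\delta$, the usual balance of bias $\beta$, fluctuation $\sqrt\alpha/\beta$ and lag $\delta/\alpha$ gives error $\delta^{1/5}$. This order is optimal over all admissible functions with Lipschitz gradients (Remark 3). A known regular finite-dimensional family allows $\delta^{1/3}$, and other restrictions call for other algorithms. We ask what it costs not to know the model.

For slow drift it costs almost nothing in the long run. Theorem 1 gives the two bounds stated in the abstract, and Theorem 2 shows that their additive terms are necessary. Theorem 3 gives conditions under which one algorithm is asymptotically minimax, with the exact constant, for many models simultaneously. We assume bounded observations and a known bound on the drift of the gradient. The error is averaged over time.

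The difficulty is that the tracking error is never observed. Values measured at different times cannot be compared, since the noise is arbitrary. A contest between two algorithms can also mislead, since the process may behave well just while a challenger is being tried. We therefore measure the error itself, through the scalar product of two consecutive randomized gradient estimates. On average, this resolves errors much smaller than those with which the minimum can be located in the worst case.

Minimax results for drifting problems usually concern a prescribed class; see Besbes et al. [2015], Liu et al. [2025] and Khodadadian [2026]. Kushner and Yang [1995] adapt the gain of a given recursion. Cheung et al. [2019] and Liu et al. [2025] select among algorithms by their observed losses, and de Farias and Megiddo [2006] do so in reactive environments. The closest result in spirit is the universal filter of Weissman et al. [2007]. It also estimates an unobserved loss, but it uses a known channel and does not choose its measurements.

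Several of our tools are borrowed. Search through a countable set of controllers appears in Mårtensson [1985]. Exponential weights with rare inspections come from Cesa-Bianchi et al. [2006]. Products of independent estimates are standard for quadratic functionals (Bickel and Ritov [1988]), and randomized Hessian estimates appear in Spall [2000]. Our lower bound uses the posterior matching map of Shayevitz and Feder [2011]. The table in Section 5 follows Hazan and Megiddo [2007].

The paper proceeds as follows. Section 2 describes the problem, the algorithm and the assumptions. Section 3 states and proves the main results. Section 4 discusses processes with a hidden state, and Section 5 gives an explicit algorithm for them. Section 6 concludes.

## 2. MEAN-RISK TRACKING PROBLEMS AND RANDOMIZED INSPECTION

Let $\Theta$ and $\mathbb X$ be the closed balls of radii 1 and 2 about the origin of $\mathbb R^d$. A *plant* has a Borel space of hidden states $w$. Each state determines a mean-risk function $F_w:\mathbb X\to\mathbb R$, its minimum point $\theta_w\in\Theta$, and a value $v_w$ of the external noise. At the state $w_t$ we write $F_t,\theta_t,v_t$.

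At step $t=1,2,\ldots$ an algorithm announces an estimate $\hat\theta_t\in\Theta$ and an observation point $x_t\in\mathbb X$. Both depend on $y_1,\ldots,y_{t-1}$ and on its own random draws. The plant then draws $(y_t,w_{t+1})$ from a Borel kernel depending on $(w_t,\hat\theta_t,x_t)$, with

$$E[y_t\mid w_t,\hat\theta_t,x_t]=F_t(x_t)+v_t. \tag{1}$$

The state may record the entire history, so the drift and the noise may react to everything done before step $t$. The problem is to keep $\hat\theta_t$ close to $\theta_t$.

We write $\mathcal F_{t-1}$ for the $\sigma$-algebra generated by $w_1,\ldots,w_t$ and by all observations and draws before step $t$. The projection onto $\Theta$ is $\Pi$. The constants $\mu,M,M',B,\delta$ come from the assumptions at the end of this section. Unless stated otherwise, $C,c,\delta_0$ are positive constants depending only on $d,\mu,M,M',B$.

A *probe* of size $\beta\le1$ at $z\in\Theta$ draws a fresh $\Delta_t$ uniformly from the unit sphere and sets

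$$x_t=z+\beta\Delta_t,\qquad g_t=\frac d\beta\,y_t\Delta_t. \tag{2}$$

An *inspection* of $z\in\Theta$ announces $z$ as its estimate throughout. It chooses a matrix $\hat H\succeq\mu I$, makes two consecutive probes of size $\beta$ at $z$, and returns

$$Z=\langle\hat H^{-1}g_t,\hat H^{-1}g_{t+1}\rangle+b_0,\qquad b_0=\frac{dB\delta}{\mu^2\beta}. \tag{3}$$

Thus $|Z|\le K:=(dB/(\mu\beta))^2+b_0$.

The *basic* inspection takes $\beta=\delta^{1/3}$ and $\hat H=\mu I$, and lasts $n=2$ steps. The *refined* inspection takes $\beta=\delta^{1/5}$ and lasts $n=2n_0+2$ steps, where $n_0=\lceil\delta^{-3/5}\rceil$. With $\rho=n_0^{-1/6}$, it computes $\hat H$ in two stages of $n_0$ steps each.

1. Starting from $u=0$, repeatedly make a probe of size $\rho$ at $u$ and replace $u$ by $\Pi(u-\rho^4g_t)$. Let $\tilde\theta$ be the average of the $n_0$ probed centres.
2. Fix a smooth probability density $\varphi$ supported in the interior of $\Theta$, and put $Q=\mathrm{vol}(\Theta)\nabla^2\varphi$. Observe at $z+\lambda_t(\tilde\theta-z)+\rho V_t$, with fresh independent $\lambda_t$ uniform on $[0,1]$ and $V_t$ uniform on $\Theta$. Let $\tilde H$ be the average of $\rho^{-2}y_tQ(V_t)$. Let $\hat H$ be its Frobenius projection onto the symmetric matrices $\succeq\mu I$.

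A *finite algorithm* replaces each $y_t$ by a random sign $\pm B$ with mean $y_t$. It feeds the signs to a decision tree of finite depth whose nodes carry rational pairs $(\hat\theta,x)$. The tree is drawn from a finite list with rational probabilities, and the procedure restarts at its leaves.

Fix a countable *library* $\mathcal L$ of algorithms containing all finite ones. It may, for example, also contain every algorithm given by a computer program. Let $\pi_1,\pi_2,\ldots$ list all procedures of the form "restart $\pi\in\mathcal L$ every $N$ steps".

The *universal algorithm* $\mathcal U$ works in epochs $k=1,2,\ldots$. Epoch $k$ has $k^6$ rounds of $k+n$ steps and uses $\pi_1,\ldots,\pi_k$. In round $i$ of the epoch, form the probability vector

$$q_i(j)\propto\exp\Big(-\frac1{k^5K}\sum_{i'<i}\hat\ell_{i'}(j)\Big),\qquad j\le k. \tag{4}$$

- With probability $1-1/k$, draw $j\sim q_i$, run $\pi_j$ from its start for $k$ steps, and set $\hat\ell_i=0$.
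- With probability $1/k$, draw $j$ and $\tau$ independently and uniformly from $\{1,\ldots,k\}$. Run $\pi_j$ from its start for $\tau-1$ steps, and inspect the estimate it would announce next. Set $\hat\ell_i(j)=k^2Z$ and the other components to zero.

Unused steps of a round announce $\hat\theta_t=x_t=0$. The algorithm needs only $d,\mu,B,\delta$.

We assume the following for all states and inputs.

**A1:** $\nabla F_w(\theta_w)=0$, and $\langle\nabla F_w(x),x-\theta_w\rangle\ge\mu\|x-\theta_w\|^2$ on $\mathbb X$, with $\mu>0$.

**A2:** $\nabla F_w$ is $M$-Lipschitz on $\mathbb X$. We put $\kappa=M/\mu$.

**A3:** Almost surely $\sup_x\|\nabla F_{t+1}(x)-\nabla F_t(x)\|\le\delta\le1$.

**A4:** $|y_t|\le B$, and (1) holds.

For the sharper results we add:

**A5:** $\nabla^2F_w\succeq\mu I$, and $\nabla^2F_w$ is $M'$-Lipschitz on $\mathbb X$, with $M'>0$.

A1 and A2 are the conditions of Granichin, Granichina and Trapitsin [2015], imposed here on the mean risk only. That paper bounds the drift of the minimum point and the differences of the noise, where we use A3 and A4. By A1 and A3, $\|\theta_{t+1}-\theta_t\|\le\delta/\mu$.

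## 3. MAIN RESULT

**Definition.** A *model* $\mathcal M$ is any nonempty set of plants satisfying A1–A4. For an algorithm $\pi$ put

$$R_N(\pi,\mathcal M)^2=\sup\frac1N\sum_{t=1}^NE\|\hat\theta_t-\theta_t\|^2,$$

where the supremum is over the plants of $\mathcal M$ and their initial states. The *long-run error* of $\pi$ and the *optimal error* of $\mathcal M$ are

$$\bar L(\pi,\mathcal M)=\limsup_{N\to\infty}R_N(\pi,\mathcal M),\qquad L^*(\mathcal M)=\inf_{\pi\in\mathcal L}\inf_NR_N(\pi,\mathcal M).$$

The benchmark $L^*$ is allowed to choose both the observation points and the estimates with full knowledge of $\mathcal M$.

**Theorem 1.** **If** $\delta\le\delta_0$, **then** the following bounds hold for every model $\mathcal M$.

(a) With the basic inspection,
$$\bar L(\mathcal U,\mathcal M)\le\kappa L^*(\mathcal M)+C\delta^{1/3}.$$

(b) With the refined inspection, if the plants of $\mathcal M$ satisfy A5,
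$$\bar L(\mathcal U,\mathcal M)\le(1+C\delta^{1/10})L^*(\mathcal M)+C\delta^{2/5}.$$

**Proof.** *Step 1: probes.* Put $\nabla_\beta F(z)=E\nabla F(z+\beta V)$, with $V$ uniform on $\Theta$. The divergence theorem (as in Flaxman et al. [2005]) and $E\Delta_t=0$ give

$$E[g_t\mid\mathcal F_{t-1}]=\nabla_\beta F_t(z),\qquad\|g_t\|\le dB/\beta. \tag{5}$$

By A2, $\|\nabla_\beta F_t-\nabla F_t\|\le M\beta$. Under A5 this difference is at most $M'\beta^2/2$, since $EV=0$.

Let $u,u^*\in\Theta$ be $\mathcal F_{t-1}$-measurable, and put $p=\|u-\theta_t\|$ and $D=\|u^*-\theta_t\|$. By A1 and A2,

$$\langle\nabla_\beta F_t(u),u-u^*\rangle\ge\mu p^2-MpD-M\beta(p+D)\ge\frac\mu2p^2-\frac{M^2}\mu(D+\beta)^2.$$

Hence, for a probe at $u$ and $u^+=\Pi(u-\alpha g_t)$,

$$E[\|u^+-u^*\|^2\mid\mathcal F_{t-1}]\le\|u-u^*\|^2-\alpha\mu p^2+\frac{2\alpha M^2}\mu(D+\beta)^2+\frac{\alpha^2d^2B^2}{\beta^2}. \tag{6}$$

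*Step 2: the mean of an inspection.* Let $\Phi(w,z)=EZ$ for an inspection of $z$ started at the state $w$. Write $F=F_w$, $\theta=\theta_w$ and $e=z-\theta$. We claim that $\Phi\ge0$ and

$$\kappa_-\|e\|-\eta\le\sqrt{\Phi(w,z)}\le\kappa_+\|e\|+\eta. \tag{7}$$

In case (a), $\kappa_-=1$, $\kappa_+=\kappa$ and $\eta=C\delta^{1/3}$. In case (b), $\kappa_\pm=1\pm C\delta^{1/10}$ and $\eta=C\delta^{2/5}$.

Let $t,t+1$ be the steps of the two final probes, and put $S=\hat H^{-1}\nabla_\beta F_t(z)$. Apply (5) first to $g_{t+1}$ and then to $g_t$:

$$E[Z\mid\mathcal F_{t-1}]=\|S\|^2+b_0+E\big[\langle\hat H^{-1}g_t,\hat H^{-1}(\nabla_\beta F_{t+1}-\nabla_\beta F_t)(z)\rangle\mid\mathcal F_{t-1}\big].$$

The last term contains the plant's reaction to the first probe. By A3 and (5), its absolute value is at most $b_0$. Therefore

$$E\|S\|^2\le\Phi(w,z)\le E\|S\|^2+2b_0. \tag{8}$$

In case (a), $F_t=F$ and $\mu\|e\|\le\|\nabla F(z)\|\le M\|e\|$. So $\|e\|-\kappa\beta\le\|S\|\le\kappa\|e\|+\kappa\beta$. Since $b_0\le C\delta^{2/3}$, (7) follows.

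*Step 3: the refined inspection.* At every step $s$ of the inspection,

$$\sup_x\|\nabla F_s(x)-\nabla F(x)\|\le\delta_1:=6\delta^{2/5},\qquad\|\theta_s-\theta\|\le\delta_1/\mu.$$

Also $\rho\le\delta^{1/10}$ and $\delta_1\le10\rho^4$.

Sum (6) over the first stage, with $u^*=\theta$, probe size $\rho$ and $\alpha=\rho^4$. Divide by $\alpha\mu n_0=\mu\rho^{-2}$. Convexity of the squared norm then gives

$$E\|\tilde\theta-\theta\|^2\le C\rho^2. \tag{9}$$

Define $H=\int_0^1\nabla^2F(z+\lambda(\theta-z))\,d\lambda$. Then $H\succeq\mu I$ and $He=\nabla F(z)$. For $z'\in\Theta$, integration by parts gives $EQ(V)=0$ and

$$\rho^{-2}E[F(z'+\rho V)Q(V)]=\int\nabla^2F(z'+\rho x)\varphi(x)\,dx.$$

Because $EQ(V)=0$, the noise $v_s$ does not affect the conditional means in the second stage. For the same reason, replacing $F$ by $F_s$ changes the left side by at most $C\delta_1/\rho$. Thus each term of $\tilde H$ has conditional mean within $C(\rho+\|\tilde\theta-\theta\|)$ of $H$.

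The centred terms are martingale differences of norm at most $C\rho^{-2}$. Their average has mean square at most $C/(n_0\rho^4)=C\rho^2$. Projection does not increase the Frobenius distance to $H$. With (9), we obtain $E\|\hat H-H\|^2\le C\rho^2$.

Now

$$S-e=\hat H^{-1}\big[(H-\hat H)e+\nabla_\beta F_t(z)-\nabla F(z)\big].$$

The vector $e$ is fixed at the start of the inspection, so

$$(E\|S-e\|^2)^{1/2}\le C\rho\|e\|+C(\beta^2+\delta_1).$$

Here $\beta^2=\delta^{2/5}$ and $b_0\le C\delta^{4/5}$. Together with (8), this proves (7). We take $\delta_0$ so small that $\kappa_-\ge1/2$.

*Step 4: selection.* Consider round $i$ of epoch $k$, and condition on its past, including its initial state. For a $k$-step run of $\pi_j$ from that state, define

$$r_i(j)=\frac1k\sum_{t=1}^kE\|\hat\theta_t-\theta_t\|^2,\qquad\ell_i(j)=\frac1k\sum_{t=1}^kE\,\Phi(w_t,\hat\theta_t).$$

The first $\tau-1$ steps of an inspected run have the same law as those of an ordinary run. Hence $\hat\ell_i(j)$ has conditional mean $\ell_i(j)$. By (7) and Minkowski's inequality,

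$$\kappa_-\sqrt{r_i(j)}-\eta\le\sqrt{\ell_i(j)}\le\kappa_+\sqrt{r_i(j)}+\eta. \tag{10}$$

We use the following bound (Cesa-Bianchi and Lugosi [2006], Theorem 2.2, rescaled). For arbitrary losses in $[-K',K']^k$ and exponential weights with rate $\gamma$,

$$\sum_{i\le m}\big(\langle q_i,\hat\ell_i\rangle-\hat\ell_i(j)\big)\le\frac{\ln k}\gamma+\frac{\gamma mK'^2}2\qquad\text{for every }j\le k.$$

Take $m=k^6$, $K'=k^2K$ and $\gamma=1/(k^5K)$. Taking expectations and using $r_i(j)\le R_k(\pi_j,\mathcal M)^2$, we get

$$\frac1m\sum_iE\langle q_i,\ell_i\rangle\le\big(\kappa_+R_k(\pi_j,\mathcal M)+\eta\big)^2+\frac{K(1+\ln k)}k.$$

Apply the left inequality of (10), and Minkowski's inequality once more. Inspected rounds and unused steps add at most $4(n+1)/k$ to the mean squared error. So the root-mean-square error over epoch $k$ is at most

$$\frac1{\kappa_-}\Big(\kappa_+R_k(\pi_j,\mathcal M)+2\eta+\sqrt{\frac{K(1+\ln k)}k}\Big)+2\sqrt{\frac{n+1}k}. \tag{11}$$

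If $\pi_j$ restarts $\pi$ every $N$ steps, then $R_k(\pi_j,\mathcal M)^2\le R_N(\pi,\mathcal M)^2+4N/k$. Bound (11) is uniform over $\mathcal M$. The length of an epoch is asymptotically negligible compared with the total length of the earlier ones. Consequently

$$\bar L(\mathcal U,\mathcal M)\le\big(\kappa_+R_N(\pi,\mathcal M)+2\eta\big)/\kappa_-.$$

The infimum over $\pi$ and $N$ completes the proof. ∎

*Remark 1.* By (11), the time needed to match $\pi_j$ is polynomial in $j$, its period and $1/\delta$. For a short list of candidates this is a quantitative selection rule. The index of a nearly optimal finite algorithm may, however, be enormous.

The additive terms in Theorem 1 cannot be reduced, because a drift of this size can be exactly invisible.

**Theorem 2.** **If** $M>\mu$, $B\ge4M$ and $\delta\le\delta_0$, **then** there are two plants $P_+,P_-$ satisfying A1–A4 such that $L^*(\{P_+\})=L^*(\{P_-\})=0$, while every algorithm $\pi$ has

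$$\max_\pm\bar L(\pi,\{P_\pm\})\ge c\,\delta^{1/3}.$$

The same holds with plants satisfying A1–A5 and the bound $c\,\delta^{2/5}$.

**Proof.** Put $\bar\mu=(\mu+M)/2$ and $F^0(x)=\bar\mu\|x\|^2/2$. Then $0\le F^0<B/2$ on $\mathbb X$. Fix a smooth compactly supported function $\psi_0$ that equals the first coordinate $x^{(1)}$ on $\Theta$. Define

$$\psi(x)=r\psi_0(x/r),\qquad G_u=F^0-u\psi,\qquad|u|\le\varepsilon.$$

Take $r=C_0\varepsilon$ for the first statement and $r=C_0\sqrt\varepsilon$ for the second. The second and third derivatives of $u\psi$ are $O(\varepsilon/r)$ and $O(\varepsilon/r^2)$. So, for a large constant $C_0$ and small $\varepsilon$, the functions $G_u$ satisfy A1 and A2, and also A5 in the second case. Moreover $|G_u|\le B/2$, and the minimum point of $G_u$ is $ue_1/\bar\mu$, where $e_1$ is the first basis vector.

The state is $(a,u)\in[0,1]\times[-\varepsilon,\varepsilon]$, with function $G_{au}$ and $v=0$. The observation is $y=\pm B$ with mean $G_{au}(x)$. Its probability factorizes as

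$$\frac12\Big(1+\frac{yF^0(x)}{B^2}\Big)(1+hu),\qquad h=-\frac{ya\psi(x)}{B^2+yF^0(x)},\qquad|h|\le Cr. \tag{12}$$

After the observation, $u$ moves to

$$u^+=u+\frac h2(u^2-\varepsilon^2). \tag{13}$$

For small $\varepsilon$, this is an increasing bijection of $[-\varepsilon,\varepsilon]$ with derivative $1+hu$.

Let $X_+=\{x:x^{(1)}>0\}$, let $X_-$ be its complement, and put $\gamma=r\varepsilon$. In the plant $P_\pm$, the amplitude $a$ moves to $\max(0,a-\gamma)$ if $x\in X_\pm$, and to $\min(1,a+2\gamma)$ otherwise.

The product $au$ changes by at most $Cr\varepsilon^2$ per step, and $\|\nabla\psi\|\le C$. Thus A3 holds with $\varepsilon=c\delta^{1/3}$ in the first case and $\varepsilon=c\delta^{2/5}$ in the second.

An algorithm that always observes at $\pm e_1$ and announces $0$ has zero error in $P_\pm$ after $\lceil1/\gamma\rceil$ steps. Hence $L^*(\{P_\pm\})=0$.

Now take any algorithm, and start with $a_1=1$ and $u_1$ uniform on $[-\varepsilon,\varepsilon]$. Let the *record* consist of the algorithm's random seed and its past observations. It determines $a_t$ and $x_t$.

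Suppose that $u_t$ is uniform and independent of the record. By (12), $y_t$ then has conditional mean $F^0(x_t)$. Given the record and $y_t$, the density of $u_t$ is $(1+hu)/(2\varepsilon)$. The map (13) carries this density to the uniform one. By induction, $u_t$ is always uniform and independent of the record. Moreover, the record has the same law under $P_+$ and $P_-$. In particular,

$$E\|\hat\theta_t-\theta_t\|^2\ge\frac{\varepsilon^2}{3\bar\mu^2}\Pr(a_t=1).$$

Fix $T$, and let $N_\pm$ count the observations in $X_\pm$ up to step $T$. For one of the signs, $EN_\pm\le T/2$. In the corresponding plant, the total decrease of $a$ is at most $\gamma N_\pm$. Since $a_1=1$, at most $N_\pm/2$ upward moves end below 1. Therefore $a_t=1$ for at least $T-3N_\pm/2$ indices $t\le T$, and

$$R_T(\pi,\{P_\pm\})^2\ge\frac{\varepsilon^2}{12\bar\mu^2}.$$

One of the signs occurs for infinitely many $T$. ∎

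*Remark 2.* In this proof the observations have exactly the law produced by the static function $F^0$. So no amount of data distinguishes an exact estimate from one with root-mean-square error of order $\varepsilon$. The resolution $\eta$ in (7) is optimal in order.

Next we compare $\mathcal U$ with all algorithms. A *path model* is given by a Borel set $\mathcal S$ of sequences $(F_t,v_t)_{t\ge1}$. It consists of all plants satisfying A1–A4 whose trajectories lie in $\mathcal S$ almost surely. This is required from every initial state and under all non-anticipating inputs, even those that depend on the state. The set $\mathcal S$ may prescribe a family of functions, a degree of smoothness, or restrictions on the drift and on $v_t$. The law of $y_t$ is restricted only by A4.

Path models $\mathcal M_\delta$ *allow free motion* if there are constants $c_0,u_0>0$ and functions $G_u$, $|u|\le u_0$, all independent of $\delta$, with the following properties:

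- $|G_u|\le B/2$ and $|G_u-G_{u'}|\le|u-u'|$ on $\mathbb X$.
- The minimum points of $G_u$ and $G_{-u}$ are at least $c_0|u|$ apart.
- $\mathcal M_\delta$ contains every plant satisfying A4 with $v_t=0$, $F_t=G_{u_t}$ and $|u_{t+1}-u_t|\le c_0\delta$.

**Theorem 3.** **If** $\mathcal M$ is a path model, **then** $L^*(\mathcal M)$ equals the infimum of $R_N(\pi,\mathcal M)$ over all $N$ and all algorithms.

**If** the path models $\mathcal M_\delta$ allow free motion, **then** $L^*(\mathcal M_\delta)\ge c\delta^{1/3}$ for $\delta\le\delta_0$. If they also satisfy A5, the refined version of $\mathcal U$ has

$$1\le\frac{\bar L(\mathcal U,\mathcal M_\delta)}{L^*(\mathcal M_\delta)}\le1+C\delta^{1/15}. \tag{14}$$

Here $c,C,\delta_0$ may also depend on $c_0$ and $u_0$.

**Proof.** Fix an algorithm $\pi$, a horizon $N$, and finite rational $\zeta$-nets of $\Theta$ and $\mathbb X$. Let $\pi'$ replace observations by random signs, feed them to $\pi$, and round the outputs of $\pi$ to the nets. Over $N$ steps, $\pi'$ is a mixture of finitely many decision trees.

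Given $P\in\mathcal M$, define a plant $P'$ as follows. It rounds its inputs, applies the kernel of $P$, and replaces the observation by a random sign. This sign has mean $F_t(x_t')+v_t$, where $x_t'$ is the rounded point. By a maximal coupling, $P'$ then changes it into a sign with mean $F_t(x_t)+v_t$. Since $F_t$ is $3M$-Lipschitz on $\mathbb X$, a change occurs with probability at most $3M\zeta/(2B)$.

The states of $P'$ evolve as those of $P$ under non-anticipating inputs, so $P'\in\mathcal M$. Couple $\pi'$ acting on $P$ with $\pi$ acting on $P'$. They agree up to rounding until the first changed sign. Hence

$$R_N(\pi',\mathcal M)^2\le R_N(\pi,\mathcal M)^2+4\zeta+6NM\zeta/B.$$

Rational approximation of the mixture probabilities changes the left side arbitrarily little. Letting $\zeta\to0$ proves the first claim.

For the second claim, use observations $\pm B$ and divide time into blocks of length $4m$. At position $i=0,\ldots,4m-1$ of a block, set

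$$u_t=\sigma c_0\delta\min(i,4m-i),$$

with a fresh fair sign $\sigma$ in each block. Choose the initial position uniformly. At any step, $m\le i\le3m$ with probability at least $1/2$. In that case the two possible minimum points are at least $c_0^2m\delta$ apart.

Condition on the position and on the earlier signs. The Kullback–Leibler divergence between the two laws of the record is at most

$$4m\cdot\frac43\,\frac{(4c_0m\delta)^2}{B^2}.$$

For $m=\lfloor c\delta^{-2/3}\rfloor$ this is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. The conditional mean squared error is therefore at least $(c_0^2m\delta)^2/8$, which gives $L^*\ge c\delta^{1/3}$.

The left inequality in (14) follows from the first claim. The right one follows from Theorem 1(b), since $2/5-1/3=1/15$. ∎

*Remark 3.* Let $M>\mu$ and $B\ge4M$. Apply the same block argument to the functions $G_u$ of Theorem 2, with $r=C_0\varepsilon$ and $m=\lfloor c\varepsilon/\delta\rfloor$. Now $|G_u-G_{-u}|\le C\varepsilon^2$, so the divergence is at most $C\varepsilon^5/\delta$. Thus the model of all plants satisfying A1–A4 has $L^*\ge c\delta^{1/5}$. This is the usual local perturbation argument (cf. Polyak and Tsybakov [1990]). For this model, errors can be assessed on average at the level $\delta^{1/3}$, although the minimum can be located only at the level $\delta^{1/5}$.

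## 4. CONTROL OF PROCESSES WITH A HIDDEN STATE

Changes in a social process are often driven by a few quantities that nobody observes. The response to these quantities is unknown, but it stays the same over time.

*Example.* Granichin, Granichina and Trapitsin [2015] consider the price $x$ of a course. After each run, the manager receives an index of its quality. Its mean may depend on slowly changing quantities $\xi_t$, such as the incomes and preparation of the applicants. Up to sign, write this mean as $f(x,\xi_t)$. The teacher's leniency adds $v_t$. Our results apply if A1–A4 hold. In particular, the leniency must shift the index by an amount that does not depend on the current price.

In such a process, coarse measurements may reveal which situation has recurred. Let $\nu$ be a probability measure on $\mathbb X$, and let $\chi:\mathbb X\to\mathbb R^p$ satisfy $\|\chi\|\le1$ and $\int\chi\,d\nu=0$. We call $(\nu,\chi)$ a *test signal* and put $\phi(F)=\int F\chi\,d\nu$. The signal *identifies* a plant with constant $\Lambda$ if

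$$\|\theta_w-\theta_{w'}\|\le\Lambda\|\phi(F_w)-\phi(F_{w'})\|\qquad\text{for all states }w,w'. \tag{15}$$

The dependence of $\theta$ on $\phi$ need not be known. Here are two cases in which (15) holds.

*Translations.* Let $F_w(x)=f(x-\theta_w)$, with an unknown $\mu$-strongly convex $f$. Take $\nu$ uniform on the unit sphere and $\chi(x)=x$. Then $\phi(F_w)=d^{-1}E\nabla f(V-\theta_w)$, with $V$ uniform on $\Theta$. Strong monotonicity of $\nabla f$ gives (15) with $\Lambda=d/\mu$.

*Regular families.* Let $\Xi\subset\mathbb R^m$ be a convex body and $f\in C^2(\mathbb X\times\Xi)$. Suppose that every $f(\cdot,\xi)$ satisfies A1 and A2. Call the family *regular* if the following functions of $x$ are nonconstant:

- the difference $f(\cdot,\xi')-f(\cdot,\xi)$, for all $\xi\ne\xi'$;
- the derivative $\partial_ef(\cdot,\xi)$ with respect to $\xi$, for every $\xi$ and every unit direction $e$.

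With $D=\sup\|\nabla_\xi\nabla_xf\|$, assumption A1 shows that the minimum point is $(D/\mu)$-Lipschitz in $\xi$.

To construct a test signal, consider the compact set of triples $(\xi,\xi',e)$ with $\|e\|=1$ and $\xi'-\xi=\|\xi'-\xi\|e$. The function

$$g(x)=\int_0^1\partial_ef(x,\xi+\lambda(\xi'-\xi))\,d\lambda$$

is nonconstant and depends continuously on the triple. By compactness, there are distinct nonzero points $z_1,\ldots,z_p$ such that $\max_j|g(z_j)-g(0)|$ is bounded away from zero over all triples.

Take $\nu$ uniform on $\{0,z_1,\ldots,z_p\}$. Put $\chi(z_j)=e_j/\sqrt p$ and $\chi(0)=-\sum_je_j/\sqrt p$. The components of $\phi(F)$ are proportional to $F(z_j)-F(0)$. Since $f(\cdot,\xi')-f(\cdot,\xi)=\|\xi'-\xi\|g$, condition (15) follows.

## 5. AN EXPLICIT ALGORITHM

When an identifying test signal is given, no search through a library is needed. We keep a table of RSA estimates indexed by a running estimate of $\phi(F_t)$.

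**Algorithm:**

1) *Initialization.* Put $\varepsilon=\delta^{1/3}$, $\hat\phi_0=0$ and $\hat\theta_0=0$. Every table entry $u[b]$, $b\in\varepsilon\mathbb Z^p$, is initially zero.

2) *Iteration* $i=1,2,\ldots$

&nbsp;&nbsp;a. Announce $\hat\theta_{2i-1}=\hat\theta_{2i-2}$, and observe at $x_{2i-1}\sim\nu$.

&nbsp;&nbsp;b. Set $\hat\phi_i=(1-\varepsilon^2)\hat\phi_{i-1}+\varepsilon^2y_{2i-1}\chi(x_{2i-1})$.

&nbsp;&nbsp;c. Round $\hat\phi_i$ to a nearest lattice point $b_i$, and announce $\hat\theta_{2i}=u[b_i]$.

&nbsp;&nbsp;d. Make a probe of size $\varepsilon$ at $u[b_i]$, and replace $u[b_i]$ by $\Pi(u[b_i]-\varepsilon^4g_{2i})$.

**Theorem 4.** **If** a plant satisfies A1–A4 and (15), **then**, from every initial state and for every $T$, this algorithm has

$$\frac1T\sum_{t=1}^TE\|\hat\theta_t-\theta_t\|^2\le C(1+\Lambda^2)\Big(\delta^{2/3}+\frac{\delta^{-(p+4)/3}}T\Big),$$

where $C$ may also depend on $p$.

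**Proof.** Write $\phi_t=\phi(F_t)$. Since $\int\chi\,d\nu=0$, the vector $y_{2i-1}\chi(x_{2i-1})$ has conditional mean $\phi_{2i-1}$. Also $\|\phi_t\|\le B$, and A3 gives $\|\phi_{t+1}-\phi_t\|\le2\delta$. With $\omega_j=\varepsilon^2(1-\varepsilon^2)^{i-j}$,

$$\hat\phi_i-\phi_{2i}=\sum_{j\le i}\omega_j\big(y_{2j-1}\chi(x_{2j-1})-\phi_{2j-1}\big)+\sum_{j\le i}\omega_j(\phi_{2j-1}-\phi_{2i})-(1-\varepsilon^2)^i\phi_{2i}.$$

The first sum consists of martingale differences and has mean square at most $B^2\varepsilon^2$. The second has norm at most $4\delta/\varepsilon^2=4\varepsilon$. After rounding,

$$E\|b_i-\phi_{2i}\|^2\le C\big(\varepsilon^2+(1-\varepsilon^2)^{2i}\big). \tag{16}$$

For each lattice point $b$, choose a state $w(b)$ that minimizes $\|\phi(F_w)-b\|$ to within $\varepsilon$. Put $u^*[b]=\theta_{w(b)}$. By (15),

$$\|u^*[b_i]-\theta_{2i}\|\le\Lambda\big(2\|b_i-\phi_{2i}\|+\varepsilon\big). \tag{17}$$

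Since $\|\hat\phi_i\|\le B$, at most $C\varepsilon^{-p}$ entries can ever be used. Over these entries, the sum $\sum_b\|u[b]-u^*[b]\|^2$ starts below $C\varepsilon^{-p}$. Each iteration changes one term, and (6) applies to that term with $\beta=\varepsilon$ and $\alpha=\varepsilon^4$. Summing and using (16) and (17), we obtain

$$\sum_{i\le N}E\|\hat\theta_{2i}-\theta_{2i}\|^2\le C\varepsilon^{-p-4}+C(1+\Lambda^2)\big(N\varepsilon^2+\varepsilon^{-2}\big).$$

The error at an odd step $t>1$ exceeds the preceding error by at most $\delta/\mu$. The error at the first step is at most 1. This proves the theorem. ∎

Thus an unknown strongly convex function with a Lipschitz gradient that is merely translated can be tracked with error $O(\delta^{1/3})$. For other regular families, the universal algorithm removes the need to know a test signal.

**Corollary.** Let $f$ be a regular family with $|f|\le B/2$ and a nonconstant minimum point. Let $\mathcal M_\delta$ be the path model with $F_t=f(\cdot,\xi_t)$ and $\|\xi_{t+1}-\xi_t\|\le\delta/D$. For small $\delta$, the basic version of $\mathcal U$ satisfies

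$$c\delta^{1/3}\le L^*(\mathcal M_\delta)\le\bar L(\mathcal U,\mathcal M_\delta)\le C\delta^{1/3}.$$

If the family satisfies A5, the refined version satisfies (14). The constants depend on $f$. The algorithm uses neither $f$ nor the dimension of $\xi$.

**Proof.** The minimum point is a nonconstant Lipschitz function of $\xi$. It therefore has a nonzero derivative at some interior point of $\Xi$. A short segment through that point, suitably parametrized, shows that the models allow free motion. Theorem 3 gives the lower bound and (14). Section 4, Theorem 4 and the first claim of Theorem 3 give $L^*(\mathcal M_\delta)\le C\delta^{1/3}$. Theorem 1(a) completes the proof. ∎

## 6. CONCLUSION

Under slow drift of the gradient and bounded observations, randomization makes it possible to measure the average tracking error, even when the noise and the drift react to the algorithm. This yields one algorithm that competes with every model, with an additive loss of optimal order. For strongly convex functions with Lipschitz Hessians, it is asymptotically minimax, constant included, on path models that allow free motion.

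The guarantees concern time averages, and the universal transient may be impractically long. We have not determined whether the factor $\kappa$ in Theorem 1(a) is necessary, or what can be achieved without a bound on $\delta$.

## REFERENCES

O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 63(5):1227–1244, 2015.

P.J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50:381–393, 1988.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Regret minimization under partial monitoring. *Mathematics of Operations Research*, 31(3):562–580, 2006.

W.C. Cheung, D. Simchi-Levi, and R. Zhu. Learning to optimize under non-stationarity. In *Proc. AISTATS*, 2019.

D.P. de Farias and N. Megiddo. Combining expert advice in reactive environments. *Journal of the ACM*, 53(5):762–799, 2006.

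A.D. Flaxman, A.T. Kalai, and H.B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In *Proc. SODA*, 2005.

O.N. Granichin. A stochastic recursive procedure with correlated noise in the observation, that employs trial perturbations at the input. *Vestnik Leningrad University: Math*, 22(1):27–31, 1989.

O. Granichin and N. Amelina. Simultaneous perturbation stochastic approximation for tracking under unknown but bounded disturbances. *IEEE Trans. Automat. Control*, 60, 2015.

O. Granichin, O. Granichina, and S. Trapitsin. Randomized stochastic approximation under unknown but bounded external noise and it's application to a control of educational processes. In *Preprints, 1st IFAC Conference on Modelling, Identification and Control of Nonlinear Systems*, 2015.

O. Granichin, L. Gurevich, and A. Vakhitov. Discrete-time minimum tracking based on stochastic approximation algorithm with randomized differences. In *Proc. 48th IEEE CDC*, pages 5763–5767, 2009.

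E. Hazan and N. Megiddo. Online learning with prior knowledge. In *Proc. COLT*, 2007.

S. Khodadadian. Stochastic tracking of drifting affine fixed points. arXiv:2610.25699, 2026.

J. Kiefer and J. Wolfowitz. Stochastic estimation of the maximum of a regression function. *Ann. Math. Stat.*, 23(3):462–466, 1952.

H.J. Kushner and J. Yang. Analysis of adaptive step-size SA algorithms for parameter tracking. *IEEE Trans. Automat. Control*, 40(8):1403–1410, 1995.

X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, and A. Akhavan. Non-stationary bandit convex optimization: a comprehensive study. arXiv:2506.02980, 2025.

B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters*, 6(2):87–91, 1985.

B.T. Polyak and A.B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 26(2):45–53, 1990.

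H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Stat.*, 22(3):400–407, 1951.

O. Shayevitz and M. Feder. Optimal feedback communication via posterior matching. *IEEE Trans. Inform. Theory*, 57(3):1186–1222, 2011.

J.C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control*, 37(3):332–341, 1992.

J.C. Spall. Adaptive stochastic approximation by the simultaneous perturbation method. *IEEE Trans. Automat. Control*, 45(10):1839–1853, 2000.

T. Weissman, E. Ordentlich, M.J. Weinberger, A. Somekh-Baruch, and N. Merhav. Universal filtering via prediction. *IEEE Trans. Inform. Theory*, 53(4):1253–1264, 2007.
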